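\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{A Short Proof of the Formula for the Mixed Correlation Function of the Two-Matrix Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bertola and Eynard expressed the generating function of the correlators
$\langle\tr M_1^rM_2^s\rangle$ of the two-matrix model as a determinant built
from the recursion coefficients of the biorthogonal polynomials. We give a short
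proof, valid for every matrix size whenever the moments of the weight converge
absolutely and these polynomials exist. For the angular integration we divide the
ordinary Harish-Chandra--Itzykson--Zuber integral by a characteristic polynomial,
apply one differential operator, and compute the result in two ways. The
eigenvalues are then integrated out in one step.
\end{abstract}

\section{Introduction and main result}

The model of two coupled random Hermitian matrices goes back to Itzykson and Zuber
\cite{IZ} and Mehta \cite{Mehta}. Its Feynman graphs are discrete surfaces carrying
Ising spins \cite{Kazakov}, and each trace inserted in the integral opens a boundary.
A trace that contains only one of the matrices is a function of eigenvalues, whose
correlations were found in \cite{EM}. A trace that contains both also depends on
the relative position of the eigenvectors. The first such correlation function was
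computed at finite matrix size by Bertola and Eynard \cite{BE}. This paper gives a
simpler proof of their formula.

\subsection{Definition and notation}

Let $M_1,M_2$ be $N\times N$ Hermitian matrices with joint density proportional to
$\exp[-\tr(V_1(M_1)+V_2(M_2)-M_1M_2)]$. We write
\begin{gather*}
X=\diag(x_1,\dots,x_N),\qquad Y=\diag(y_1,\dots,y_N),\qquad Y_U=UYU^\dagger,\\
\Delta(X)=\prod_{i<j}(x_j-x_i),\qquad
\dd\mu(\xi)=\e^{-V_1(\xi)}\dd\xi,\qquad \dd\nu(\eta)=\e^{-V_2(\eta)}\dd\eta,
\end{gather*}
and $\dd U$ is the Haar probability measure of $U(N)$. If $\Phi$ is invariant under
simultaneous unitary conjugation of its arguments, the usual passage to eigenvalues gives
\begin{equation}\label{average}
\langle\Phi(M_1,M_2)\rangle=\frac1{Z_N}\int\prod_{i=1}^N\dd\mu(x_i)\dd\nu(y_i)\,
\Delta(X)^2\Delta(Y)^2\int\dd U\,\Phi(X,Y_U)\,\e^{\tr XY_U},
\end{equation}
where $Z_N$ is fixed by $\langle1\rangle=1$. As in \cite{BE}, the $x_i$ may also run
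over a complex contour $\Gamma_1$ and the $y_i$ over a contour $\Gamma_2$, each possibly
a linear combination of paths. Then (\ref{average}) is the definition of the average.
The Hermitian model is the case $\Gamma_1=\Gamma_2=\R$. We assume that the moments
converge absolutely:
\begin{equation}\label{moments}
\int_{\Gamma_1}\!\int_{\Gamma_2}\bigl|\xi^r\eta^s\e^{\xi\eta}\bigr|\,
|\dd\mu(\xi)|\,|\dd\nu(\eta)|<\infty\qquad(r,s\geq0).
\end{equation}

The only integral over $U(N)$ that we need is the classical one of Harish-Chandra,
Itzykson and Zuber (HCIZ) \cite{HC,IZ}, which has no insertion. For any Hermitian $X$
with distinct eigenvalues $x_i$ and any real diagonal $Y$,
\begin{equation}\label{HCIZ}
J(X,Y):=\Delta(Y)\int\dd U\,\e^{\tr XY_U}
=\frac{c_N}{\Delta(X)}\det\bigl[\e^{x_iy_j}\bigr]_{i,j\leq N},
\end{equation}
with a constant $c_N\neq0$ that depends only on $N$. For completeness a proof is
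recalled in Appendix~\ref{app}.

\subsection{Correlation functions}

The object of study is the formal series
\begin{equation}\label{genfunc}
\Bigl\langle\tr\frac1{x-M_1}\frac1{y-M_2}\Bigr\rangle
:=\sum_{r,s\geq0}\frac{\langle\tr M_1^rM_2^s\rangle}{x^{r+1}y^{s+1}}.
\end{equation}
In the Hermitian model its coefficients are absolutely convergent matrix integrals,
by (\ref{moments}), (\ref{HCIZ}) and the bound
$|\tr X^rY_U^s|\leq\sum_{i,j}|x_i^ry_j^s|$. Since
$\tr X^rY_U^s=\sum_{i,j}x_i^ry_j^s|U_{ij}|^2$, the difficulty is to integrate over
$U(N)$ with an insertion of $|U_{ij}|^2$.

\subsection{Bi-orthogonal polynomials}

We assume, again as in \cite{BE}, that there are monic polynomials $p_n,q_n$ of
degree $n=0,1,\dots$ with
\begin{equation}\label{biorth}
\iint p_m(\xi)q_n(\eta)\,\e^{\xi\eta}\,\dd\mu(\xi)\dd\nu(\eta)=h_n\delta_{mn},
\qquad h_n\neq0.
\end{equation}
For $n\geq1$ define the differentials $\psi_n=p_{n-1}\dd\mu/\sqrt{h_{n-1}}$ and
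$\phi_n=q_{n-1}\dd\nu/\sqrt{h_{n-1}}$. The semi-infinite matrices $Q,P$ are given by
\[
\xi\,\psi_n(\xi)=\sum_{m\leq n+1}Q_{nm}\psi_m(\xi),\qquad
\eta\,\phi_n(\eta)=\sum_{m\leq n+1}P_{mn}\phi_m(\eta).
\]
Let $\Pi_N$ be the $N\times\infty$ matrix with entries $\delta_{mn}$, and let
$W=\Pi_N(x-Q)^{-1}(y-P)^{-1}\Pi_N^t$, a series in $1/x$ and $1/y$.
By (\ref{biorth}) we have
$\iint\xi^r\eta^s\e^{\xi\eta}\psi_m(\xi)\phi_n(\eta)=(Q^rP^s)_{mn}$, that is,
\begin{equation}\label{W}
W_{mn}=\iint\frac{\e^{\xi\eta}\,\psi_m(\xi)\phi_n(\eta)}{(x-\xi)(y-\eta)},
\qquad 1\leq m,n\leq N.
\end{equation}

\subsection{The main result}

The angular integral with an insertion of $|U_{ij}|^2$ was conjectured by Morozov
\cite{Morozov}. The proof in \cite{BE} starts from Shatashvili's formula
\cite{Shatashvili}, which rests on Gel'fand--Tsetlin coordinates, and transforms it
into Morozov's. The eigenvalues are then integrated out with the help of a cycle
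expansion. Eynard \cite{Eynard} later resummed Morozov's formula into a determinant.

The simplest earlier proof known to us is that of Eynard and Prats Ferrer \cite{EP}.
They identify the Gaussian two-matrix model with the Gaussian complex matrix model by
loop equations, triangularize the complex matrix, and pass from complex to real
eigenvalues. A density argument then turns the unitary integral into an integral over
triangular matrices, which they evaluate by Wick's theorem. Their method also gives all
higher correlators. Other expressions for the angular integral, in terms of Dunkl-type
operators acting on the HCIZ integral, appear in \cite{BergereEynard,DM}, and a
character expansion is proposed in \cite{MS}.

Our proof needs no coordinates on the group, no auxiliary matrix model and no
resummation. The angular step uses only (\ref{HCIZ}), the covariance of a Gaussian
vector, and the determinant of a rank-one perturbation. The statement is the main
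result of \cite{BE}.

\begin{theorem}[Bertola--Eynard]\label{main}
Assume (\ref{moments}) and (\ref{biorth}). For every $N\geq1$, as formal series in
$1/x$ and $1/y$,
\begin{equation}\label{formula}
\boxed{\;\Bigl\langle\tr\frac1{x-M_1}\frac1{y-M_2}\Bigr\rangle
=1-\det\Bigl[\one_N-\Pi_N\frac1{x-Q}\frac1{y-P}\Pi_N^t\Bigr].\;}
\end{equation}
It also holds as an identity of functions, for $x$ and $y$ at positive distance from
$\Gamma_1$ and $\Gamma_2$ respectively, if the right side is read as
$1-\det(\one_N-W)$ with $W$ given by (\ref{W}).
\end{theorem}

We also recover the kernel form of the result given in \cite{BE}. Let
$K(\xi,\eta)=\sum_{m=1}^N\psi_m(\xi)\phi_m(\eta)$, and let
$f[x_1,\dots,x_n]=\sum_if(x_i)/\prod_{j\neq i}(x_i-x_j)$ be the divided difference,
which is written there as a ratio of determinants.

\begin{corollary}[Bertola--Eynard]\label{cor}
Under the same assumptions, for all polynomials $f$ and $g$,
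\begin{equation}\label{kernel}
\langle\tr f(M_1)g(M_2)\rangle=\sum_{n=1}^N\frac{(-1)^{n-1}}{n!}
\int f[x_1,\dots,x_n]\,g[y_1,\dots,y_n]\,\e^{\sum_ix_iy_i}
\det\bigl[K(x_i,y_j)\bigr]_{i,j\leq n}.
\end{equation}
The formula holds for analytic $f,g$ as well, provided that for each $n\leq N$ the
product of $f[x_1,\dots,x_n]\,g[y_1,\dots,y_n]\,\e^{\sum_ix_iy_i}$ with any polynomial
is absolutely integrable against $\prod_{i\leq n}\dd\mu(x_i)\dd\nu(y_i)$.
\end{corollary}

\section{Proofs of formul\ae\ (\ref{formula}) and (\ref{kernel})}

\subsection{Two-point correlator for the unitary integral}

We show that inserting $1-\tr(x-X)^{-1}(y-Y_U)^{-1}$ in the HCIZ integral replaces
$\e^{\xi\eta}$ in the determinant by
\[
k(\xi,\eta):=\Bigl(1-\frac1{(x-\xi)(y-\eta)}\Bigr)\e^{\xi\eta}.
\]
This is Morozov's formula in the form given to it in \cite{Eynard}. Its proof is the
new part of this paper.

\begin{proposition}\label{prop}
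For complex diagonal $X,Y$, and for $x\notin\{x_i\}$, $y\notin\{y_j\}$,
\begin{equation}\label{angular}
\Delta(X)\Delta(Y)\int\dd U\,\Bigl(1-\tr\frac1{x-X}\frac1{y-Y_U}\Bigr)\e^{\tr XY_U}
=c_N\det\bigl[k(x_i,y_j)\bigr]_{i,j\leq N}.
\end{equation}
\end{proposition}

\begin{proof}
After multiplication by $\det(x-X)\det(y-Y)$, both sides are entire in
$x,y,x_i,y_j$. We may therefore take all these variables real, with the $x_i$ distinct
and smaller than $x$. Let $X$ now vary in the open set of all Hermitian matrices with
such a spectrum, and put
\[
F(X)=\frac{J(X,Y)}{\det(x-X)},\qquad D=\det\Bigl(y-\frac{\partial}{\partial X}\Bigr).
\]
Here $D$ is the differential operator with constant coefficients, on the space of
Hermitian matrices, such that
\begin{equation}\label{symbol}
D\,\e^{\tr XC}=\det(y-C)\,\e^{\tr XC}\qquad\text{for every Hermitian }C.
\end{equation}
We write $F$ in two ways as a superposition of such exponentials, and apply $D$.

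\medskip\noindent\emph{First way: add a matrix of rank one to $Y_U$.}
Let $\dd v$ be Lebesgue measure on $\C^N$ divided by $\pi^N$. The Gaussian measure
$\e^{-v^\dagger(x-X)v}\dd v$ has mass $1/\det(x-X)$, so
\begin{equation}\label{first}
F(X)=\Delta(Y)\int\dd U\int_{\C^N}\dd v\;\e^{-xv^\dagger v}\,\e^{\tr X(Y_U+vv^\dagger)}.
\end{equation}
By (\ref{symbol}), $D$ multiplies the integrand by
\[
\det(y-Y_U-vv^\dagger)=\det(y-Y)\Bigl(1-\tr vv^\dagger\frac1{y-Y_U}\Bigr).
\]
The mean of $vv^\dagger$ under the normalized Gaussian measure is $(x-X)^{-1}$. Hence
\begin{equation}\label{DF1}
DF=\frac{\det(y-Y)}{\det(x-X)}\;\Delta(Y)\int\dd U\,
\Bigl(1-\tr\frac1{x-X}\frac1{y-Y_U}\Bigr)\e^{\tr XY_U}.
\end{equation}

\medskip\noindent\emph{Second way: add a diagonal matrix to $Y$.}
Let $T=\diag(t_1,\dots,t_N)$. In the determinant (\ref{HCIZ}) for $J(X,Y+T)$, the
variable $t_j$ occurs only in column $j$. Integrating column by column gives
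\begin{equation}\label{second}
\int_{\R_+^N}\dd t\;\e^{-x\tr T}J(X,Y+T)
=\frac{c_N}{\Delta(X)}\det\Bigl[\frac{\e^{x_iy_j}}{x-x_i}\Bigr]=F(X).
\end{equation}
By (\ref{symbol}) and the definition of $J$ as an integral over $U(N)$, the operator
$D$ multiplies the integrand by $\prod_j(y-y_j-t_j)$. We integrate column by column
once more. The entry $(i,j)$ becomes
\[
\e^{x_iy_j}\int_0^\infty(y-y_j-t)\,\e^{-(x-x_i)t}\,\dd t
=\e^{x_iy_j}\Bigl(\frac{y-y_j}{x-x_i}-\frac1{(x-x_i)^2}\Bigr)
=\frac{y-y_j}{x-x_i}\,k(x_i,y_j),
\]
and therefore
\begin{equation}\label{DF2}
DF=\frac{\det(y-Y)}{\det(x-X)}\;\frac{c_N}{\Delta(X)}\det\bigl[k(x_i,y_j)\bigr].
\end{equation}

Both differentiations under the integral sign are legitimate. Indeed, locally in $X$
we have $x-X\geq\varepsilon>0$, so each derivative of the integrands in (\ref{first})
and (\ref{second}) is bounded by a polynomial times $\e^{-\varepsilon v^\dagger v}$ or
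$\e^{-\varepsilon\tr T}$ respectively. Comparing (\ref{DF1}) with (\ref{DF2}) gives
(\ref{angular}).
\end{proof}

The tools used here have their own history. The first computation amounts to Cayley's
identity for the derivatives of $(\det X)^s$ at $s=-1$; see \cite{CSS} for proofs of
such identities by Gaussian and Grassmann integrals. The second is an instance of
Harish-Chandra's formula for radial parts \cite{HC}, which Chervov
\cite[Section 7]{Chervov} used to prove Cayley's identity. The effect of adding a Wishart
or rank-one matrix has been computed from (\ref{HCIZ}) in \cite{KR,FZ}. Our
contribution is the observation that $D$, applied to the quotient $F$, produces the
mixed trace.

\subsection{The correlators and their generating function}

\subsubsection{Proof of formula (\ref{formula})}

What remains is the standard integration of \cite{Mehta}, used in the same way in
\cite[Section 6]{EP}. Put $H=h_0\cdots h_{N-1}$. Since $p_n$ and $q_n$ are monic,
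\begin{equation}\label{vdm}
\Delta(X)\Delta(Y)\prod_i\dd\mu(x_i)\dd\nu(y_i)=H\det[\psi_m(x_i)]\det[\phi_n(y_j)].
\end{equation}
Substituting (\ref{angular}) and (\ref{vdm}) in (\ref{average}), we get
\begin{align*}
Z_N\Bigl\langle1-\tr\frac1{x-M_1}\frac1{y-M_2}\Bigr\rangle
&=c_NH\int\det[\psi_m(x_i)]\,\det[k(x_i,y_j)]\,\det[\phi_n(y_j)]\\
&=c_NH\,N!\sum_{\sigma,\tau\in S_N}\epsilon(\sigma\tau)
\prod_{i=1}^N\iint\psi_{\sigma(i)}(\xi)\,k(\xi,\eta)\,\phi_{\tau(i)}(\eta)\\
&=c_NH\,(N!)^2\det(\one_N-W).
\end{align*}
For the second line, the $N!$ terms of the middle determinant contribute equally, as
one sees by relabelling the $y_j$, and the other two determinants have been expanded.
For the third, $\iint\psi_mk\,\phi_n=\delta_{mn}-W_{mn}$ by (\ref{biorth}) and
(\ref{W}). The same computation with $\e^{\xi\eta}$ in place of $k$ gives
$Z_N=c_NH(N!)^2\neq0$, and (\ref{formula}) follows.

All these integrals converge absolutely by (\ref{moments}). In the formal reading, each
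coefficient of $k$ is a polynomial times $\e^{\xi\eta}$. In the analytic reading,
$k\,\e^{-\xi\eta}$ is bounded on $\Gamma_1\times\Gamma_2$. This completes the proof of
Theorem~\ref{main}.\qed

\subsubsection{Proof of formula (\ref{kernel})}

Take the $x_i$ distinct and the $y_j$ distinct, and write $x_S=(x_i)_{i\in S}$. For
$f(\xi)=1/(x-\xi)$ we have $f[x_S]=\prod_{i\in S}(x-x_i)^{-1}$, and likewise for
$g(\eta)=1/(y-\eta)$. Expanding the determinant in (\ref{angular}) and using
(\ref{HCIZ}) to remove the term $1$, we obtain for these $f,g$
\begin{multline}\label{morozov}
\Delta(X)\Delta(Y)\int\dd U\,\tr\bigl(f(X)g(Y_U)\bigr)\e^{\tr XY_U}\\
=c_N\sum_{\rho\in S_N}\epsilon(\rho)\,\e^{\sum_ix_iy_{\rho(i)}}
\sum_{\emptyset\neq S\subset\{1,\dots,N\}}(-1)^{|S|-1}f[x_S]\,g[y_{\rho(S)}].
\end{multline}
Both sides are bilinear in the vectors $(f(x_i))_i$ and $(g(y_j))_j$, which span $\C^N$
as $x$ and $y$ vary. So (\ref{morozov}) holds for all $f$ and $g$. This is Morozov's
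formula in its original form.

Now substitute (\ref{morozov}) and (\ref{vdm}) in (\ref{average}). Every term is
absolutely integrable by hypothesis. Relabelling the variables so that $\rho$ is the
identity and $S=\{1,\dots,n\}$, we find that $\langle\tr f(M_1)g(M_2)\rangle$ equals
\[
\sum_{n=1}^N\frac{(-1)^{n-1}}{n!\,(N-n)!}\int f[x_1,\dots,x_n]\,g[y_1,\dots,y_n]\,
\e^{\sum_{i\leq N}x_iy_i}\det[\psi_m(x_i)]\det[\phi_m(y_j)].
\]
Expand both determinants in minors of their first $n$ variables, and integrate over the
pairs $(x_i,y_i)$ with $i>n$, with their weights $\e^{x_iy_i}$. By biorthogonality, two
complementary minors give $(N-n)!$ if they have the same set of indices $m$, and zero
otherwise. The product of determinants is thus replaced by
\[
(N-n)!\sum_{\substack{A\subset\{1,\dots,N\}\\|A|=n}}
\det[\psi_m(x_i)]_{m\in A,\,i\leq n}\,\det[\phi_m(y_j)]_{m\in A,\,j\leq n}.
\]
By the Cauchy--Binet formula this is $(N-n)!\det[K(x_i,y_j)]_{i,j\leq n}$, which proves
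Corollary~\ref{cor}.\qed

\section{Conclusions}

The proof accounts for the shape of formula (\ref{formula}). The quotient $F$ can be
produced either by adding a random matrix of rank one to $Y_U$, or by shifting each
eigenvalue of $Y$ separately. Under the first operation $\det(y-Y)$ changes by a term
linear in $vv^\dagger$, which gives a single trace. Under the second it remains a
product over the eigenvalues, which gives a determinant. We have not treated traces
with more than two resolvents; for those the general method of \cite{EP} is available.

\appendix
\section{Proof of eq.\ (\ref{HCIZ})}\label{app}

This is the classical argument of Harish-Chandra \cite{HC}, specialized to $U(N)$.

Let $L$ be the Laplacian on Hermitian matrices for the scalar product $\tr XX'$. Put
$\partial_i=\partial/\partial x_i$ and $L_0=\sum_i\partial_i^2$. For a smooth
conjugation-invariant function $G$, let $RG$ be $\Delta$ times the restriction of $G$ to
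diagonal matrices. At a diagonal matrix the gradient of $G$ is diagonal, since it
commutes with all diagonal unitaries. Write $\int\nabla G\cdot\nabla G'\,\dd X$ in
eigenvalue coordinates, for $G'$ smooth, invariant and compactly supported, and integrate
by parts on both sides. This gives $\Delta^2LG=\sum_i\partial_i(\Delta^2\partial_iG)$ on
diagonal matrices. The polynomial $L_0\Delta$ vanishes, being antisymmetric and of lower
degree than $\Delta$. Hence $RL=L_0R$.

The map $R$ also commutes with multiplication by any invariant polynomial $p$. The
commutator with $L/2$ sends each orthonormal coordinate to the corresponding derivative,
and each derivative to zero. If $p$ is homogeneous of degree $d$, its $d$-fold commutator
with $L/2$ is therefore $d!\,p(\partial/\partial X)$, and similarly for $L_0$. Applying
this to the homogeneous parts of $\det(y-X)$, we get $RD=\prod_i(y-\partial_i)\,R$, with
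$D$ as in (\ref{symbol}).

Let $I(X,Y)=\int\dd U\,\e^{\tr XY_U}$ with the $y_j$ distinct, and let $u=RI$. Then
$\prod_i(y-\partial_i)\,u=\prod_j(y-y_j)\,u$ for all $y$. Equating coefficients of $y$
shows that
\[
\prod_j(\partial_\ell-y_j)\,u=\prod_i(\partial_\ell-\partial_i)\,u=0
\qquad(1\leq\ell\leq N).
\]
So $u$ is a linear combination of the functions $\exp\sum_\ell x_\ell y_{j_\ell}$. Being
antisymmetric, it equals $c(Y)\det[\e^{x_iy_j}]$. Finally $I(X,Y)=I(Y,X)>0$, so
$c(Y)\Delta(Y)=c(X)\Delta(X)$ is a nonzero constant $c_N$. If two of the $y_j$ coincide,
both sides of (\ref{HCIZ}) vanish.\qed

\end{document}
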